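\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}_{\mu,L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Error Floor of Deterministic Finite Differences Saturates at the Cube of the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Guarantees for finite-difference methods with a fixed resolution $\epsilon$ contain an error floor that grows with the condition number $\kappa$. We ask how much of this floor is forced by the differences themselves. A method may request exact differences $f(x+\epsilon z)-f(x)$ at arbitrary centers $x\in\R^d$ and for arbitrary integer vectors $z$. For $L$-smooth convex objectives and polynomially many requests, we show that the best deterministic floor is $L\epsilon^2d\min\{\kappa,d^2\}$ up to logarithmic factors. For $2\le\kappa\le d^2/\log^4d$, plain central-difference descent is optimal up to a constant. For larger $\kappa$, including objectives that are not strongly convex, a cutting-plane method stops the growth at $L\epsilon^2d^3$. Randomized methods reach $L\epsilon^2d$, but cannot in general certify that they have done so. The lower bound hides a slope inside a subspace that stays far from the integer lattice, and masks it with a perturbation that is periodic on the queried points.
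\end{abstract}

\section{Introduction}

\subsection{Problem setting and contributions}

Let $f:\R^d\to\R$ be $\mu$-strongly convex and $L$-smooth, with minimizer $x_*$ and condition number $\kappa=L/\mu$. Hayashi \cite{Hayashi} drives mirror descent by a vector field computed from the differences $f(x\pm\epsilon e_i)-f(x)$. His certificate guarantees progress outside a ball around $x_*$ whose radius has order $\kappa^{3/2}\epsilon\sqrt d$. On this ball the objective gap is $O(L\epsilon^2d\kappa^3)$. He suggests examining how other stencils, including lattice stencils, change this floor.

We pose the question for all lattice stencils and all update rules at once. \emph{What is the smallest error that deterministic finite differences of resolution $\epsilon$ can guarantee, and must it grow with the condition number?}

Some floor is unavoidable, because an $\epsilon\Z^d$-periodic term is invisible to such differences. This ambiguity accounts only for an error of order $L\epsilon^2d$, whatever the value of $\kappa$. One might therefore hope to remove the condition number by combining many stencils, or by taking long differences along the flat directions of $f$. We show that, with polynomially many differences, no such device gains more than a constant until $\kappa$ is almost $d^2$. From that point on, the floor stops growing.

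Our results are the following.
\begin{enumerate}
\item Every deterministic method that uses $N$ differences has worst-case error at least of order
\[
L\epsilon^2d\,\min\Bigl\{\kappa,\ \frac{d^2}{(\log d\,\log N)^2}\Bigr\}.
\]
This is the main result. It also applies to a posteriori certificates, however the differences were selected.
\item A deterministic method with polynomially many differences has error at most $101L\epsilon^2d^3$ on every smooth convex objective.
\item The smallest radius within which $x_*$ can be located is $\epsilon\sqrt d\,\min\{\kappa,d\sqrt\kappa\}$, up to logarithmic factors.
\end{enumerate}

\subsection{Relation to existing work}

A floor of order $L\epsilon^2d\kappa$ follows from the classical analysis of gradient descent with bounded errors \cite{Polyak,BBN}, and from the stopping criterion of coordinate search \cite{KLT}. Averaging over a cube, as in Gupal's method \cite{Gupal}, removes $\kappa$ by randomization. We recall both arguments for comparison and do not claim them as new. We know of no earlier lower bound for general deterministic methods in this model that exceeds the periodic ambiguity $L\epsilon^2d$.

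Recent lower bounds for exact function values \cite{Kerger,Wu} concern the number of evaluations. They allow arbitrarily short differences, so no floor arises. Another line of work lets an adversary perturb each value by at most $\Delta$ \cite{SV,RL,Loginov}. There, randomized methods attain error $O(d\Delta)$ \cite{BLNR}. Lower bounds for that model do not apply to ours, in which every answer is exact.

Deterministic localization from inexact values goes back to Nemirovski and Yudin \cite{NY}; see also \cite{GLS}. Our upper bound belongs to this tradition, and its purpose is to obtain the power of $d$ that matches the lower bound. Its outer loop is the method of inscribed ellipsoids \cite{TKE}. Its inner loop maximizes a function times a cutoff, a familiar device in interior estimates for elliptic equations.

The lower bound draws on several known ideas. A direction nearly orthogonal to all queries is the standard obstacle for deterministic oracle algorithms \cite{BF}. Random subspaces avoid lattice points \cite{RV}, and their vectors are projections of vectors with small coordinates \cite{LV}. The double envelope of Lasry and Lions \cite{LL} is a known tool for smooth extension \cite{DHLL}. Here we use its locality to make an extension periodic on all queried points, including points off the grid.

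\subsection{Organization}

Section~\ref{S:model} defines the model and states the main theorem. Section~\ref{S:tools} lists the results that we quote. Sections~\ref{S:lower} and~\ref{S:upper} present the lower and upper bounds, whose longer proofs occupy Sections~\ref{S:pflower} and~\ref{S:pfupper}. Section~\ref{S:disc} interprets the results. The appendix constructs the subspace needed for the lower bound.

\section{Finite Differences at a Fixed Resolution}\label{S:model}

Throughout, $d\ge3$, logarithms are natural, and $|\cdot|$ is the Euclidean norm. Let $\cF$ be the class of $\mu$-strongly convex functions on $\R^d$ with $L$-Lipschitz gradient. We assume $2\le\kappa\le\infty$, where $\kappa=\infty$ means $\mu=0$.

\begin{definition}
A \emph{query of resolution $\epsilon$} is a pair $(x,z)\in\R^d\times\Z^d$. Its answer is the real number $f(x+\epsilon z)-f(x)$.
\end{definition}

The central-difference vector $m(x)$, with entries
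\[
m_i(x)=\frac{f(x+\epsilon e_i)-f(x-\epsilon e_i)}{2\epsilon},
\]
and the gradient uncertainty box of \cite{Hayashi} are determined by $2d$ queries. The model also contains higher-order formulas, mixed differences and long differences on the same mesh, with unrestricted centers.

A deterministic method knows $d,\epsilon,\mu,L$ and a radius $R\ge\epsilon$. It makes at most $N$ adaptive queries and returns a point $\hat x$. Define
\[
\mathcal E_N:=\inf\sup_f\,\bigl(f(\hat x)-f(x_*)\bigr),
\qquad
\mathcal D_N:=\inf\sup_f\,|\hat x-x_*|.
\]
The infima are over these methods, and the suprema are over $f\in\cF$ having a minimizer with $|x_*|\le R$. We use $\mathcal D_N$ only when $\mu>0$. Put $\Lambda:=\log(4R/\epsilon)$.

\begin{theorem}[The deterministic floor]\label{T:main}
There are absolute constants $c,C>0$ such that the following hold for $N\ge3$.
\begin{description}
\item[(i)] If $N\ge Cd^5\Lambda^3$, then
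\[
\mathcal E_N\le101L\epsilon^2d\min\{\kappa,d^2\},
\qquad
\mathcal D_N^2\le202\,\epsilon^2\kappa d\min\{\kappa,d^2\}.
\]
\item[(ii)] If $d\ge C\log d\,\log N$ and $R\ge\epsilon d^{5/2}$, then
\[
\mathcal E_N\ge cL\epsilon^2d\min\Bigl\{\kappa,\frac{d^2}{(\log d\,\log N)^2}\Bigr\}.
\]
\item[(iii)] If $d\ge C\log(\kappa d)\log N$ and $R\ge\epsilon\sqrt{\kappa d^3}$, then
\[
\mathcal D_N^2\ge c\,\epsilon^2\kappa d\min\Bigl\{\kappa,\frac{d^2}{(\log(\kappa d)\log N)^2}\Bigr\}.
\]
\end{description}
\end{theorem}

For example, fix $a\ge6$, let $d^6\le N\le d^a$ and $d^{5/2}\le R/\epsilon\le d^a$, and let $d$ be large. Then $\mathcal E_N$ has order exactly $L\epsilon^2d\kappa$ for $\kappa\le d^2/\log^4d$, with constants depending only on $a$. For all larger $\kappa$, it is within a factor $O(\log^4d)$ of $L\epsilon^2d^3$.

\section{Preliminaries}\label{S:tools}

We quote four facts.

\medskip\noindent\textbf{(F1) Interpolation \cite{THG}.}
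Suppose that finitely many triples $(x_i,g_i,h_i)$ satisfy
\[
h_i\ge h_j+\ip{g_j}{x_i-x_j}+\frac1{2\ell}|g_i-g_j|^2\qquad\text{for all }i,j.
\]
Then some convex function on $\R^d$ with $\ell$-Lipschitz gradient has value $h_i$ and gradient $g_i$ at each $x_i$.

\medskip\noindent\textbf{(F2) Spherical caps \cite{Ball}.}
If $w$ is uniform on the unit sphere of $\R^k$, $v\in\R^k$ and $0<\gamma<1$, then $\Pr(|\ip wv|>\gamma|v|)\le2e^{-k\gamma^2/2}$.

\medskip\noindent\textbf{(F3) Random projections \cite{DG}.}
Let $\Pi$ be the orthogonal projection onto a uniformly random $l$-dimensional subspace of $\R^d$, where $l<d$. For $z\ne0$ and $0<s<1$,
\[
\Pr\bigl(|\Pi z|^2\le s(l/d)|z|^2\bigr)\le(es)^{l/2}.
\]
In particular, if $l\ge d/2$, then $\Pr(|\Pi z|\le\delta|z|)\le(3\delta)^l$ for every $\delta>0$.

\medskip\noindent\textbf{(F4) John's theorem \cite{Ball}.}
Suppose that the unit ball $\mathbb B$ is the ellipsoid of maximal volume in a polytope $P\subset\R^d$. Then there are unit vectors $u_i$, at most one for each facet, and weights $\lambda_i>0$ such that $\ip{u_i}y\le1$ for $y\in P$ and
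\begin{equation}\label{E:john}
\sum_i\lambda_iu_i=0,\qquad\sum_i\lambda_iu_iu_i^{\top}=I,\qquad\sum_i\lambda_i=d.
\end{equation}

\section{Limits of Certification}\label{S:lower}

The lower bounds come from a single quadratic whose minimizer no short list of queries can locate. The following theorem is proved in Section~\ref{S:pflower}.

\begin{theorem}[Indistinguishable objectives]\label{T:lower}
There are absolute constants $c_1,C_1>0$ with the following property. Let $2\le\kappa<\infty$, $N\ge3$ and
\[
n:=\frac d{\log(\kappa d)\log N}\ge C_1.
\]
Then there are a quadratic $q\in\cF$, minimized at $0$, and a number $t>0$ with
\begin{equation}\label{E:t}
c_1\epsilon^2\kappa d\min\{\kappa,n^2\}\le t^2\le\epsilon^2\kappa d\min\{\kappa,d^2\},
\end{equation}
for which the following holds. For every list of at most $N$ queries, there are a unit vector $w$ and functions $f_\pm\in\cF$ that give the same answers as $q$ and have minimizers $\pm tw$.
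\end{theorem}

Every point $\hat x$ is at distance at least $t$ from one of $\pm tw$. For the corresponding function, its objective gap is at least $\mu t^2/2$. Thus a run on $q$ cannot produce a smaller error bound that is valid for all objectives consistent with the answers. This remains true if the queries were random, or were chosen with knowledge of $q$.

\section{Methods That Attain the Floor}\label{S:upper}

\subsection{Moderate condition numbers}

\begin{proposition}\label{P:classical}
Let $\kappa<\infty$. Central-difference descent attains error $L\epsilon^2d\kappa/4$ with $O(d\kappa\Lambda)$ queries. A randomized method attains expected error $L\epsilon^2d/4$ with $O(d^2\kappa^2\Lambda)$ queries.
\end{proposition}

\begin{proof}
For any vector $v$, smoothness and $|\nabla f(x)|^2\ge2\mu(f(x)-f(x_*))$ give
\begin{equation}\label{E:gd}
f(x-v/L)-f(x_*)\le\Bigl(1-\frac1\kappa\Bigr)\bigl(f(x)-f(x_*)\bigr)+\frac{|v-\nabla f(x)|^2}{2L}.
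\end{equation}
Take $v=m(x)$, so that $|v-\nabla f(x)|^2\le L^2\epsilon^2d/4$. After $\lceil2\kappa\Lambda\rceil$ steps from $0$, the error is at most $L\epsilon^2/32+L\epsilon^2d\kappa/8$.

Next, let $\bar f(x)$ be the mean of $f$ over $x+\epsilon[-\frac12,\frac12]^d$. Then $\bar f\in\cF$ and $0\le\bar f-f\le L\epsilon^2d/24$. If $y$ is uniform on the lower $i$th face of this cube, then $(f(y+\epsilon e_i)-f(y))/\epsilon$ has mean $\partial_i\bar f(x)$. It lies within $L\epsilon\sqrt d/2$ of $\partial_if(x)$. Averaging $\lceil\kappa d\rceil$ samples per coordinate therefore estimates $\nabla\bar f(x)$ with mean squared error at most $L^2\epsilon^2d/(4\kappa)$. Apply \eqref{E:gd} to $\bar f$ for the same number of steps. The expected error in $f$ is at most $(\frac1{32}+\frac1{384}+\frac18+\frac1{24})L\epsilon^2d$.
\qed\end{proof}

\subsection{A floor independent of the condition number}

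The next theorem is proved in Section~\ref{S:pfupper}.

\begin{theorem}[Saturation]\label{T:upper}
There is a deterministic method that makes $O(d^5\Lambda^3)$ queries and satisfies
\[
f(\hat x)-f(x_*)\le101L\epsilon^2d^3
\]
for every convex $L$-smooth $f$ having a minimizer with $|x_*|\le R$.
\end{theorem}

This method asks only for numbers $f(\epsilon z)-f(0)$. Each is a sum of $O(dR/\epsilon)$ differences between neighboring grid points. Hence the coordinate stencil of \cite{Hayashi} already suffices, at that additional cost.

\subsection{Proof of Theorem~\ref{T:main}}

For (i), use Proposition~\ref{P:classical} if $\kappa\le d^2$ and Theorem~\ref{T:upper} otherwise. The bound on $\mathcal D_N$ follows from strong convexity.

For (iii), run the method on the quadratic $q$ of Theorem~\ref{T:lower}, and take the functions $f_\pm$ associated with its queries. The method returns the same point on both. Since $t\le R$, we get $\mathcal D_N\ge t$.

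For (ii), apply this argument to the subclass with condition number $\kappa'=\min\{\kappa,d^2\}$. Then $\log(\kappa'd)\le3\log d$ and $t\le\epsilon d^{5/2}$, and the error is at least $Lt^2/(2\kappa')$.
\qed

\section{Proof of Theorem~\ref{T:lower}}\label{S:pflower}

Replacing $f(x)$ by $f(\epsilon x)/(L\epsilon^2)$, we may assume $L=\epsilon=1$, so that $\mu=1/\kappa\le1/2$. Fix the constants
\[
c_0:=\frac1{20000},\quad\beta:=10^{-6},\quad\theta:=\beta c_0^3,\quad M:=\frac1{128},\quad\kappa_0:=\frac{576}{\theta^2}.
\]

\subsection{Bounded condition numbers}

If $\kappa\le\kappa_0$, take
\begin{equation}\label{E:periodic}
q(x)=\frac38|x|^2,\qquad f_\pm(x)=q(x)\mp\frac1{16\pi^2}\sum_{i=1}^d\sin2\pi x_i.
\end{equation}
These functions answer all queries identically, and their Hessians lie between $I/2$ and $I$. We have $f_-(x)=f_+(-x)$ and $|\nabla f_\pm(0)|=\sqrt d/(8\pi)$. The two minimizers are therefore opposite, and their norm $t$ lies between $\sqrt d/(8\pi)$ and $\sqrt d/(4\pi)$. This gives \eqref{E:t} when $c_1$ is small enough.

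\subsection{Large condition numbers}

Assume now that $\kappa>\kappa_0$. For a subspace $E$, write $x=x_E+x_\perp$ for the orthogonal decomposition. The following lemma is proved in the appendix.

\begin{lemma}[A subspace that avoids the lattice]\label{L:subspace}
Let $k$ be an integer with $1\le k\le d/2$, and let $B\ge2$ satisfy $B^k\le e^d$. There is a $k$-dimensional subspace $E\subset\R^d$ such that:
\begin{description}
\item[(a)] $|z_\perp|\ge c_0\min\{|z|,\sqrt d\}$ for all $z\in\Z^d$ with $|z|\le B\sqrt d$;
\item[(b)] every $v\in E$ equals $\xi_E$ for some $\xi$ with $\|\xi\|_\infty\le2|v|/(c_0^2\sqrt d)$.
\end{description}
\end{lemma}

The construction has five steps.

\medskip\noindent\textbf{Step 1: The quadratic.}
Put
\[
k:=\Bigl\lfloor\frac d{\log(\kappa d)}\Bigr\rfloor,\quad
B:=\sqrt{\kappa d},\quad
\gamma:=\sqrt{\frac{20\log N}k},\quad
\sigma:=\min\Bigl\{\gamma,\frac{\sqrt\mu}\gamma\Bigr\}.
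\]
Then $n/40\le\gamma^{-2}\le d$. Choose $C_1$ so large that $\gamma\le\theta$. It follows that $1/B\le\sigma\le1$. Let $E$ be given by Lemma~\ref{L:subspace}, and define
\[
\|x\|^2:=|x_\perp|^2+\sigma^2|x_E|^2,\qquad
q(x):=\frac\mu2|x|^2+\frac1{32}\|x\|^2.
\]
Note that $\|x\|\le|x|$ and $q\in\mathcal F_{\mu,1}$. Set
\[
\rho:=\frac{c_0\sqrt d}{21},\qquad b:=\frac{\theta\rho\sigma}\gamma,\qquad t:=\frac b{2\mu}.
\]
These choices give
\begin{equation}\label{E:params}
\rho\sigma\le b\le\theta\rho,\qquad
\sigma\gamma\le\sqrt\mu,\qquad
tb=\frac{\theta^2\rho^2}2\min\{\kappa,\gamma^{-4}\}\ge288\rho^2.
\end{equation}
Since $t^2=\kappa tb/2$, the bounds \eqref{E:t} hold. Neither $q$ nor $t$ depends on the queries.

The two norms are comparable on short lattice vectors:
\begin{equation}\label{E:short}
z\in\Z^d,\quad\|z\|\le20\rho\qquad\Longrightarrow\qquad|z|\le\|z\|/c_0.
\end{equation}
Indeed, $|z|\le\|z\|/\sigma\le B\sqrt d$. Lemma~\ref{L:subspace}(a) then gives $c_0\min\{|z|,\sqrt d\}\le\|z\|<c_0\sqrt d$, so the minimum equals $|z|$.

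\medskip\noindent\textbf{Step 2: A net of the queries modulo the lattice.}
Let $X$ consist of $0$ and the endpoints $x,x+z$ of all queries. It has at most $2N+1\le N^2$ points. Choose a maximal subset $Y\subset X$ such that
\[
\|a-a'-z\|\ge\rho\qquad\text{for all distinct }a,a'\in Y\text{ and all }z\in\Z^d.
\]
By maximality, each $x\in X$ is at $\|\cdot\|$-distance less than $\rho$ from $Y+\Z^d$. For $a\in Y$ and $x\in X$, define the cluster
\[
A_{a,x}:=\{p\in a+\Z^d:\|p-x\|\le10\rho\},
\]
and let $A$ be the union of the clusters. The set $A$ is finite. It may be exponentially large, but there are at most $N^4$ clusters.

Choose one point, called the anchor, in each nonempty cluster. Let $V$ consist of the points of $X$ and all differences of anchors. It has at most $2N^8$ elements. Since $2N^8\cdot2e^{-k\gamma^2/2}=4/N^2<1$, fact (F2) provides a unit vector $w\in E$ with
\begin{equation}\label{E:w}
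|\ip wv|\le\gamma|v_E|\le\frac\gamma\sigma\|v\|\qquad(v\in V).
\end{equation}
This condition also holds for $-w$. It therefore suffices to construct $f_-$.

\medskip\noindent\textbf{Step 3: A slope that is small on the net.}
By Lemma~\ref{L:subspace}(b), there is a vector $\xi$ with $\xi_E=bw$ and $\|\xi\|_\infty\le2b/(c_0^2\sqrt d)$. From $b\le\theta\rho$ we get $\|\xi\|_\infty\le\theta/c_0$ and $|\xi|\le\beta\rho/2$. Integer vectors satisfy $\|z\|_1\le|z|^2$. Hence \eqref{E:short} and \eqref{E:w} give
\begin{align}
|\ip\xi z|&\le\beta\|z\|^2&&(z\in\Z^d,\ \|z\|\le20\rho),\label{E:xi1}\\
|\ip\xi v|&\le b|\ip wv|+|\xi||v_\perp|\le\beta\rho\|v\|&&(v\in V).\label{E:xi2}
\end{align}
We claim that
\begin{equation}\label{E:compat}
|\ip\xi{p-p'}|\le\frac M4\|p-p'\|^2\qquad(p,p'\in A).
\end{equation}
If $\|p-p'\|<\rho$, the choice of $Y$ forces $p-p'\in\Z^d$, and \eqref{E:xi1} applies. Otherwise, let $\bar p,\bar p'$ be the anchors of clusters containing $p,p'$. The vectors $p-\bar p$ and $p'-\bar p'$ are integral and have norm at most $20\rho$. In particular, $\|\bar p-\bar p'\|\le41\|p-p'\|$. By \eqref{E:xi1} and \eqref{E:xi2},
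\[
|\ip\xi{p-p'}|\le800\beta\rho^2+41\beta\rho\|p-p'\|\le841\beta\|p-p'\|^2.
\]
As $841\beta<M/4$, the claim follows.

\medskip\noindent\textbf{Step 4: Masking the slope.}
Define
\begin{align*}
U(y)&:=\min_{p\in A}\bigl\{M\|y-p\|^2-\ip\xi p\bigr\},\\
G(x)&:=\max_{y\in\R^d}\bigl\{U(y)-2M\|x-y\|^2\bigr\},
\end{align*}
and put $\psi(x):=G(x)+\ip\xi x$. The function $U-M\|\cdot\|^2$ is concave, so the maximum is attained. The function $G+2M\|\cdot\|^2$ is a supremum of affine functions, and is therefore convex. Moreover,
\[
G(x)-2M\|x\|^2=\max_y\bigl\{U(y)-M\|y\|^2-M\|2x-y\|^2\bigr\}
\]
is concave, because the expression in braces is jointly concave. Being both semiconvex and semiconcave, $G$ is differentiable.

We now show that $G$ is determined locally at the points of $X$. Fix $x\in X$ and $p_0\in A$ with $\|x-p_0\|<\rho$. For $p\in A$ and any $y$, \eqref{E:compat} gives
\[
M\|y-p\|^2-\ip\xi{p-p_0}\ge\frac M2\|y-p\|^2-\frac M2\|y-p_0\|^2.
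\]
Comparison with the choice $p=p_0$ yields
\begin{equation}\label{E:U}
-\frac M2\|y-p_0\|^2\le U(y)+\ip\xi{p_0}\le M\|y-p_0\|^2.
\end{equation}
It also shows that every $p$ attaining $U(y)$ satisfies $\|y-p\|\le\sqrt3\,\|y-p_0\|$.

Let $y$ attain $G(x)$, and put $s=\|y-x\|$. Comparing $y$ with $x$ and using \eqref{E:U}, we obtain $(s+\rho)^2-2s^2\ge-\rho^2/2$. Hence $s<3\rho$. For any $y$ with $\|y-x\|\le3\rho$, a point $p$ attaining $U(y)$ satisfies $\|p-x\|\le4\sqrt3\rho+3\rho<10\rho$. By construction, $A$ contains every point of $Y+\Z^d$ within $10\rho$ of $x$. Consequently, for $x\in X$,
\[
\psi(x)=\max_{\|y-x\|\le3\rho}\ \min_{\substack{p\in Y+\Z^d\\ \|p-x\|\le10\rho}}
\bigl\{\ip\xi{x-p}+M\|y-p\|^2-2M\|x-y\|^2\bigr\}.
\]
The right-hand side is unchanged when $x$, $y$ and $p$ are translated by the same integer vector. Therefore
\begin{equation}\label{E:per}
\psi(x)=\psi(x')\qquad\text{whenever }x,x'\in X\text{ and }x-x'\in\Z^d.
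\end{equation}
Finally, if $y$ attains $G(x)$, the quadratic $U(y)-2M\|\cdot-y\|^2$ touches $G$ from below at $x$. The two gradients agree there, so
\begin{equation}\label{E:gradG}
|\ip{\nabla G(x)}v|\le12M\rho\|v\|\le\frac\rho{10}\|v\|\qquad(x\in X,\ v\in\R^d).
\end{equation}

\medskip\noindent\textbf{Step 5: Inserting a distant minimizer.}
Let $h(x):=\frac1{32}\|x\|^2+\psi(x)-\psi(0)$. Since $2M=1/64$, Step 4 gives
\begin{equation}\label{E:breg}
\frac1{64}\|x-x'\|^2\le h(x)-h(x')-\ip{\nabla h(x')}{x-x'}\le\frac3{64}\|x-x'\|^2
\end{equation}
for all $x,x'$. Thus $h$ is convex and $\frac3{32}$-smooth with respect to $\|\cdot\|$. The dual norm dominates $|\cdot|$, so
\begin{equation}\label{E:lip}
|\nabla h(x)-\nabla h(x')|\le\frac3{32}\|x-x'\|.
\end{equation}
By \eqref{E:breg} and \eqref{E:lip}, the triples $(x,\nabla h(x),h(x))$ with $x\in X$ satisfy (F1) for $\ell=1/2$. We add one triple $(x_*,g_*,h_*)$, where
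\[
x_*:=-tw,\qquad g_*:=\mu tw=bw/2.
\]
The value $h_*$ must satisfy $\underline h(x)\le h_*\le\overline h(x)$ for all $x\in X$, where
\begin{align*}
\underline h(x)&:=h(x)+\ip{\nabla h(x)}{x_*-x}+|\nabla h(x)-g_*|^2,\\
\overline h(x)&:=h(x)+\ip{g_*}{x_*-x}-|\nabla h(x)-g_*|^2.
\end{align*}

Put $\zeta:=\nabla h(0)-g_*=\nabla G(0)+\xi-bw/2$. By \eqref{E:w}, \eqref{E:xi2}, \eqref{E:gradG} and the bounds on $|\xi|$ and $b$, we have $|\zeta|\le\rho$ and $|\ip\zeta x|\le\rho\|x\|$ for $x\in X$. The inequality $|u+v|^2\le\frac43|u|^2+4|v|^2$ and \eqref{E:lip} give
\[
|\nabla h(x)-g_*|^2\le\frac3{256}\|x\|^2+4\rho^2.
\]
For $x\in X$, \eqref{E:params}, \eqref{E:w} and \eqref{E:gradG} also give
\[
\ip{\nabla h(x)}w=\frac{\sigma^2}{16}\ip xw+b+\ip{\nabla G(x)}w
\ge\frac9{10}b-\frac{\sqrt\mu}{16}\|x\|.
\]
Apply \eqref{E:breg} to the pair $x,0$ in both orders, and recall that $h(0)=0$ and $\mu t^2=tb/2$. We obtain
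\begin{align*}
\underline h(x)&\le-\frac{\|x\|^2}{256}+\frac{t\sqrt\mu}{16}\|x\|-\frac9{10}tb+4\rho^2
\le-\frac34tb+4\rho^2,\\
\overline h(x)&\ge\frac{\|x\|^2}{256}-\rho\|x\|-\frac12tb-4\rho^2
\ge-\frac12tb-68\rho^2.
\end{align*}
Since $tb\ge288\rho^2$, the value $h_*:=-\frac34tb+4\rho^2$ is admissible.

Let $H$ be the convex $\frac12$-smooth interpolant supplied by (F1), and set $f_-:=H+\frac\mu2|\cdot|^2$. Then $f_-\in\mathcal F_{\mu,1}$ and $\nabla f_-(x_*)=g_*+\mu x_*=0$. On $X$ we have $f_-=q+\psi-\psi(0)$. By \eqref{E:per}, the functions $f_-$ and $q$ answer every listed query identically.
\qed

\section{Proof of Theorem~\ref{T:upper}}\label{S:pfupper}

\subsection{Interpolation from the grid}

For $x\in\R^d$ and $s$ uniform on $[0,1)$, let $Z_i:=\lfloor x_i/\epsilon+s\rfloor$. The vector $Z$ takes at most $d+1$ values. It satisfies $\mathbb E[\epsilon Z]=x$ and $\mathbb E|\epsilon Z-x|^2\le\epsilon^2d/4$. By convexity and smoothness, the piecewise linear interpolant $F(x):=\mathbb Ef(\epsilon Z)$ satisfies
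\begin{equation}\label{E:F}
f\le F\le f+\Delta,\qquad\Delta:=L\epsilon^2d/8.
\end{equation}
The number $F(x)-f(0)$ is computed exactly from $d+1$ queries. The method uses only differences of values of $F$.

\subsection{Two lemmas on cuts}

Let $P$ be a polytope with nonempty interior. In this subsection we use affine coordinates in which its maximal inscribed ellipsoid is $\mathbb B$. Convexity and \eqref{E:F} are unaffected by this change. The vectors $u_i$ of (F4) serve as the stencil. Put
\[
\nu:=\frac1{20d},\qquad\Gamma:=\frac{2\Delta}{\nu^2}=100L\epsilon^2d^3,\qquad\tau:=F(0)-\Gamma,
\]
and define
\[
\varphi(x):=\frac19-|x|^2,\qquad\Psi(x):=(F(x)-\tau)\varphi(x).
\]
The \emph{ascent} starts at $x=0$. It replaces $x$ by $x+\nu\varphi(x)u_i$ for the first $i$ such that
\[
\Psi\bigl(x+\nu\varphi(x)u_i\bigr)>(1+\nu^2/4)\Psi(x),
\]
and stops when there is no such $i$.

\begin{lemma}\label{L:cut}
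The ascent evaluates $F$ only at points of norm less than $1/3$, and it terminates. Its final point $x$ satisfies
\[
\ip xy<|x|/2\qquad\text{for every }y\in P\text{ with }f(y)\le\tau-\Delta.
\]
In particular, if $x=0$, there is no such $y$.
\end{lemma}

\begin{proof}
Suppose $|x|<1/3$, and write $\varphi=\varphi(x)$. Then
\[
\varphi(x+\nu\varphi u_i)=(1-\omega_i)\varphi,\qquad\omega_i:=2\nu\ip x{u_i}+\nu^2\varphi,
\]
where $|\omega_i|\le0.68\nu\le0.034$. Hence all trial points have norm less than $1/3$. On that ball $\Psi$ is bounded, and $\Psi(0)=\Gamma/9>0$, so the ascent terminates.

At the final point, $\Psi(x)\ge\Gamma/9$, and thus $K:=F(x)-\tau\ge\Gamma$. Let $g=\nabla f(x)$. Convexity, \eqref{E:F} and the stopping rule give
\[
K-\Delta+\nu\varphi\ip g{u_i}\le F(x+\nu\varphi u_i)-\tau\le\frac{1+\nu^2/4}{1-\omega_i}K.
\]
Dividing by $K$, we find
\[
\frac{\nu\varphi}K\ip g{u_i}\le\omega_i+\frac{\omega_i^2+\nu^2/4}{1-\omega_i}+\frac{\nu^2}2
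\le2\nu\ip x{u_i}+1.4\nu^2.
\]
So the vector $v:=\varphi g/K-2x$ satisfies $\ip v{u_i}\le0.07/d$ for all $i$.

For $y\in P$, \eqref{E:john} gives $-y=\sum_i\lambda_i(1-\ip{u_i}y)u_i$. The coefficients are nonnegative and sum to $d$. Therefore $\ip vy\ge-0.07$ on $P$. Since $-3x\in P$, it follows that $\ip v{y-x}\ge-1/10$.

If also $f(y)\le\tau-\Delta$, then $\ip g{y-x}\le f(y)-f(x)\le-K$. Hence
\[
2\ip x{y-x}=\frac\varphi K\ip g{y-x}-\ip v{y-x}\le-\varphi+\frac1{10}<|x|^2.
\]
Thus $2\ip xy<3|x|^2\le|x|$.
\qed\end{proof}

\begin{lemma}\label{L:volume}
Let $u$ be a unit vector. Every ellipsoid in $P\cap\{y:\ip uy\le1/2\}$ has volume at most $e^{-1/60}\operatorname{vol}\mathbb B$.
\end{lemma}

\begin{proof}
Write the ellipsoid as $a+S\mathbb B$, with $S$ symmetric and positive definite. Let $\delta$ be the Frobenius norm of $I-S$. Since $a+Su_i\in P$, the numbers $s_i:=\ip{u_i}{(I-S)u_i}-\ip{u_i}a$ are nonnegative. By \eqref{E:john}, $s:=\sum_i\lambda_is_i=d-\operatorname{tr}S$, and
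\[
a=\sum_i\lambda_i\ip{u_i}{(I-S)u_i}u_i-\sum_i\lambda_is_iu_i.
\]
The same identities give $|\sum_i\lambda_i\alpha_iu_i|^2\le\sum_i\lambda_i\alpha_i^2$ for all real $\alpha_i$, and $\sum_i\lambda_i|(I-S)u_i|^2=\delta^2$. Hence $|a|\le\delta+s$. Testing the cut at $a+Su$ yields
\begin{equation}\label{E:vol}
\frac12\ge\ip ua+\ip u{Su}\ge1-2\delta-s.
\end{equation}

Let $\chi_j$ be the eigenvalues of $S$, and suppose that
\[
-\log\det S=s+\sum_j(\chi_j-1-\log\chi_j)<\frac1{60}.
\]
All terms are nonnegative, so $s<1/60$ and $\chi_j\le3/2$. On $(0,3/2]$ we have $\chi-1-\log\chi\ge(\chi-1)^2/3$, so $\delta^2<1/20$. Then $2\delta+s<1/2$, which contradicts \eqref{E:vol}.
\qed\end{proof}

\subsection{Completion of the proof}

Start with $P_1=[-R,R]^d$ and perform at most $J:=\lfloor60d\Lambda\rfloor+1$ rounds. In round $j$, let $a_j$ be the center of the maximal ellipsoid in $P_j$, and run the ascent in the coordinates of that ellipsoid. If it ends at $x=0$, stop. Otherwise, obtain $P_{j+1}$ by adding the constraint $\ip xy\le|x|/2$. Return a center $\hat x$ with the smallest value of $F$.

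Suppose that $F(\hat x)>f(x_*)+\Gamma+2\Delta$. In the original coordinates, consider the cube
\[
T:=x_*+\frac\epsilon{4R}(P_1-x_*)\subset P_1.
\]
By smoothness, $f\le f(x_*)+\Delta$ on $T$. Thus $f<F(a_j)-\Gamma-\Delta$ on $T$ in every round. By Lemma~\ref{L:cut}, the method never stops early, and $T\subset P_{J+1}$. Lemma~\ref{L:volume} then gives $(\epsilon/(4R))^d\le e^{-J/60}$, contrary to the choice of $J$. Hence
\[
f(\hat x)\le F(\hat x)\le f(x_*)+\Gamma+2\Delta\le f(x_*)+101L\epsilon^2d^3.
\]

It remains to count queries. On $P_1$ the function $F$ varies by at most $2LR^2d+\Delta$. During one ascent, $\Psi$ therefore grows by a factor of at most $2+R^2/\epsilon^2$, which allows $O(d^2\Lambda)$ moves. Each polytope has $O(d\Lambda)$ facets, so each move costs $O(d\Lambda)$ evaluations of $F$, or $O(d^2\Lambda)$ queries. Over all rounds the total is $O(d^5\Lambda^3)$.
\qed

\section{Discussion and Conclusions}\label{S:disc}

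\subsection{Why the exponent is three}

The proof suggests the following reading, with logarithms ignored. Rounding a long displacement in $E$ to the grid moves it by $\epsilon\sqrt d$ in the stiff directions. This costs $L\epsilon^2d$, so long differences reveal little more than short ones. Next, a deterministic method sees only a fraction $d^{-1/2}$ of a slope in the hidden direction $w$. The objective gap is quadratic in the slope, which gives a second factor $d$. Finally, the curvature along $w$ can be $d$ times smaller than the observed curvature on $E$. This gives the third factor.

Only the first factor survives randomization. By \eqref{E:periodic} and Proposition~\ref{P:classical}, the randomized floor has order $L\epsilon^2d$. At $\kappa=d^2$, with polynomially many queries, the accuracy that can be reached and the accuracy that can be certified therefore differ by a factor of order at least $d^2/\log^4d$.

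\subsection{Consequences for vector-field mirror descent}

The lower bound covers every mirror map, vector field and stepsize rule computed from differences of resolution $\epsilon$. It also covers line searches that use the interpolant $F$. The radius $\kappa^{3/2}\epsilon\sqrt d$ of \cite{Hayashi} can thus be lowered to order $\epsilon\sqrt d\min\{\kappa,d\sqrt\kappa\}$ by using the same stencil differently. In the range of Theorem~\ref{T:main}(iii), no lattice stencil improves on this by more than logarithmic factors.

The exact acceptance test of \cite{Hayashi} compares values at points that need not differ by a lattice vector, and so lies outside the model. Some such restriction is needed, since unrestricted exact comparisons provide differences of arbitrarily fine resolution.

\subsection{Limitations and future directions}

For polynomial $N$, a factor $\log^4d$ remains between our bounds on the saturation level. The constants in the lower bound are very small and have not been optimized. The hard functions have Lipschitz gradients but need not be twice differentiable. We count queries only, and assume that inscribed ellipsoids are computed exactly. We do not know whether $N=\exp(d^\alpha)$ queries, with $0<\alpha<1$, suffice to approach the corresponding lower bound $L\epsilon^2d^{3-2\alpha}$.

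\appendix

\section{Proof of Lemma~\ref{L:subspace}}

Choose $E$ uniformly at random, and put $l:=d-k\ge d/2$. For $s\ge1$, the unit cubes centered at lattice points of norm at most $s\sqrt d$ lie in the ball of radius $\frac32s\sqrt d$. Since $\operatorname{vol}\mathbb B\le(2\pi e/d)^{d/2}$, there are at most $(7s)^d$ such points.

By (F3), the probability that (a) fails for some $z$ with $0<|z|\le\sqrt d$ is at most $7^d(3c_0)^l$. For an integer $j\ge0$ with $2^j<B$, the probability that it fails in the shell $2^j\sqrt d<|z|\le2^{j+1}\sqrt d$ is at most
\[
(14\cdot2^j)^d\,(3c_02^{-j})^l=14^d(3c_0)^l\,2^{jk}.
\]
The factors $2^{jk}$ sum to at most $2B^k\le2e^d$. The total probability of failure is therefore at most
\[
3\bigl(14e\sqrt{3c_0}\bigr)^d\le3\cdot2^{-d}<1.
\]
Fix a subspace $E$ satisfying (a).

To deduce (b), take $v\in E$ with $|v|=\sqrt d$, and round its coordinates to a nearest lattice point $z$. Then $\frac12\sqrt d\le|z|\le\frac32\sqrt d$, so (a) gives
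\[
\frac{c_0^2d}4\le|z_\perp|^2\le|z-v|^2\le\sum_i\min\{|v_i|,\tfrac12\}^2\le\frac{\|v\|_1}2.
\]
By homogeneity, $\|v\|_1\ge\frac12c_0^2\sqrt d\,|v|$ for all $v\in E$. The left-hand side is the support function of the projection of $[-1,1]^d$ onto $E$. This projection therefore contains the ball of radius $\frac12c_0^2\sqrt d$ in $E$, which is (b).
\qed

\end{document}
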